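# Maximal Multistability in Multi-Population Two-Strategy Evolutionary Games with Pairwise Interactions

Claude

*Autonomous unpublished manuscript*

**Abstract.** Coupled populations can have many alternative stable states, but simulations of random games cannot show how many are possible. We study this question for the replicator dynamics of $m$ populations, each with two strategies and with pairwise interactions within and between populations. Let $N_{\max}(m)$ be the largest possible number of linearly stable equilibria. We prove that $N_{\max}(m)=2^m$ for $m\le3$, which explains the cut-offs in recent simulations of Song, Duong and Han. This formula fails for every $m\ge5$, and the true growth law is
$$N_{\max}(m)=\left(\tfrac16+o(1)\right)3^m .$$
An explicit game has at least $(3^{m-1}+3)/2$ stable equilibria. The matching upper bound improves the classical index bound by an asymptotic factor of three. Both kinds of interaction are needed, since either kind alone allows at most $2^m$ stable equilibria. The exact value for $m\ge4$ is not determined.

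**Index Terms.** Evolutionary game theory, multi-population games, replicator dynamics, multistability, interaction structure.

## I. Introduction

When several groups adapt to one another, the same incentives can sustain different long-run outcomes. Multi-population replicator dynamics is a standard model of such systems [1]–[3], and the number of its stable equilibria is a basic measure of how much the outcome can depend on history. Song, Duong and Han [4] recently estimated the distribution of this number for two-strategy games with Gaussian payoffs. In samples of $10^6$ games they found at most four stable equilibria with two populations and at most eight with three. Only 17 three-population games reached eight.

Extremal equilibrium counts have been studied in several neighbouring settings. These include selection models [5], bimatrix games [6], and evolutionarily stable strategies of a single population [7]. For Lotka–Volterra systems, Hong and Pego [8] obtained a Sperner-type bound under a strengthened stability assumption, and showed that the underlying exclusion principle fails for ordinary linear stability. Spink [9] proved that a quadratic function on $\{0,1\}^m$ has at most $\binom m{\lfloor m/2\rfloor}$ strict local maxima. For the model of [4], the best general bounds that we know of are $2^m$ from below, given by uncoupled bistable populations, and $(3^m+1)/2$ from above, given by index theory [3], [10].

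These bounds leave even the exponential rate undecided. The simulations suggest that coupling never produces more stable states than independence does. On the other hand, each of the $3^m$ faces of the state cube can hold an equilibrium, and a stable equilibrium can coexist with another on the boundary of its face [4]. We therefore ask what proportion of the faces can hold stable equilibria at the same time.

For the lower bound we let one slow population drive a cascade of fast ones. The cascade repeatedly folds an interval, an idea familiar from parametric optimisation [11], [12] and deep neural networks [13]. Most of the work lies in the upper bound. It combines the signs of principal minors with tools from Littlewood–Offord theory [9], [14], [15] and with a bound on the edges of a cube cut by a hyperplane [16].

Our contributions are the following.

1. We prove that the maximum number of linearly stable equilibria is $(1/6+o(1))3^m$.
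2. We prove bounds for every $m$. They show that the maximum equals $2^m$ for $m\le3$ and exceeds $2^m$ for $m\ge5$.
3. We compare the interaction structures of [4] and show that growth faster than $2^m$ requires both within- and between-population payoffs.

Section II sets out the model. Sections III and IV treat many and few populations, respectively, and Section V concludes. Complete proofs follow in the Supplementary Material.

## II. Models and Methods

### A. General setting

Population $i\in[m]=\{1,\dots,m\}$ has two strategies and plays the first with frequency $x_i$. As in [4], payoffs are sums over pairwise encounters with all populations, so the payoff difference $f_i$ between its two strategies is affine. Put $u_i=2x_i-1$. After a constant change of time scale, the replicator dynamics on $[-1,1]^m$ is
$$\dot u_i=(1-u_i^2)f_i(u),\qquad f(u)=Cu+h. \tag{1}$$

In the *generic* class of [4] all payoff blocks are allowed, and every pair $(C,h)$ occurs. *Diversity* games have no within-population payoffs, so $C_{ii}=0$. *Exclusive* games have no between-population payoffs, so $C$ is diagonal.

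### B. Equilibria and stability

The *support* of a state is the set $K=\{i:|u_i|<1\}$ of mixed populations. There are $2^{m-|K|}$ open faces with support $K$. We write $C_K$ for the principal submatrix on $K$, and $K+i$ and $K-i$ for adding and removing an element.

A state with support $K$ is an equilibrium if $f_i(u)=0$ for all $i\in K$. It is *uninvadable* if also $u_if_i(u)>0$ for all $i\notin K$. The Jacobian at an equilibrium is block triangular. Its eigenvalues are the numbers $-2u_if_i(u)$ for $i\notin K$, together with those of
$$DC_K,\qquad D=\operatorname{diag}(1-u_i^2:i\in K).$$

Throughout, *stable* means that all these eigenvalues have negative real part. A stable equilibrium is uninvadable, and it is the only equilibrium in its open face because $C_K$ is invertible. Let $N_{\mathrm s}$ be the number of stable equilibria, and let $N_{\max}(m)$ be its maximum over all $(C,h)$.

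### C. Random payoffs

Suppose that all principal minors of $C$ are nonzero. Each face then has one *candidate*, obtained by fixing its pure coordinates and solving $f_i=0$ for $i\in K$ without range restrictions. We call the game *regular* if, in addition, every candidate has $|u_i|\ne1$ for $i\in K$ and $f_i\ne0$ for $i\notin K$.

Regularity requires finitely many rational functions of $(C,h)$ to be nonzero. So does the condition that no two eigenvalues of $DC_K$ sum to zero at any candidate. All these conditions hold at $(C,h)=(-I,0)$, and hence almost everywhere. Under either Gaussian sampling model of [4], our notion of stability therefore agrees almost surely with local asymptotic stability.

Stable equilibria persist under small changes of $(C,h)$. Thus $N_{\max}(m)$ is attained by a regular game. It is also exactly the largest value that the count of [4] takes with positive probability in the generic class.

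### D. Reduced games

Two operations produce smaller games from a regular one. *Freezing* fixes some coordinates at $\pm1$. *Eliminating* a set $B$ solves $f_i=0$, $i\in B$, for the coordinates in $B$, without range restrictions, and substitutes the result into the other payoff differences. The new matrix $\tilde C$ is a Schur complement, so
$$\det(-\tilde C_L)=\frac{\det(-C_{B\cup L})}{\det(-C_B)}. \tag{2}$$

Both operations preserve regularity. An uninvadable equilibrium that is mixed on $B$ and has the frozen values restricts to an uninvadable equilibrium of the smaller game.

## III. Many-Population Analytical Results

### A. Generic games

We begin with the construction. Put $n=m-1$ and define linear forms by
$$y_0=u_m,\qquad y_i=3y_{i-1}-2u_i\quad(1\le i\le n).$$
For $\gamma>0$, consider the game
$$f_i=3y_{i-1}-u_i\quad(1\le i\le n),\qquad f_m=\gamma y_n. \tag{3}$$

**Lemma 1.** *For $m\ge2$ and all sufficiently small $\gamma>0$, the game (3) has at least $(3^{m-1}+3)/2$ stable equilibria.*

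For the upper bound, let $a(K)$ be the fraction of the faces with support $K$ that contain a stable equilibrium. Put
$$\mathcal P=\{K\subseteq[m]:\det(-C_K)>0\},$$
where the empty determinant is $1$. A *star* is a subfamily $\{B\}\cup\{B+i:i\in T\}$ of $\mathcal P$, with $T$ nonempty and disjoint from $B$. We call $B$ its *centre*, the sets $B+i$ its *leaves*, and $T$ its set of *directions*.

**Lemma 2.** *In a regular game, every star satisfies*
$$2a(B)+\sum_{i\in T}a(B+i)\le\frac{|T|+2}{3}. \tag{4}$$
*Equivalently, at most one third of the faces whose supports belong to the star contain a stable equilibrium.*

**Theorem 1 (Maximal multistability).** *For $m$ two-strategy populations with pairwise interactions, the maximum number of linearly stable equilibria of (1) satisfies*
$$\lim_{m\to\infty}\frac{N_{\max}(m)}{3^m}=\frac16 .$$

**Idea of proof:** Lemma 1 gives the lower bound. Conversely, stability with nonempty support $K$ forces both $K$ and some $K-i$ to lie in $\mathcal P$. The relevant supports can therefore be covered by disjoint stars, and Lemma 2 yields a factor $1/3$. A further factor $1/2$ comes from comparing a support with its neighbours. A support that carries many stable equilibria has few extensions in $\mathcal P$, so the only difficulty is that centres of different stars can be adjacent. When a centre has many such neighbours, we show that the relevant equilibria lie in pairwise disjoint convex sets. Separating hyperplanes then force two adjacent stars to obey approximately the bound for a single star.

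### B. Diversity and exclusive games

**Lemma 3.** *For $m\ge2$, the maximum number of stable equilibria is $\binom m{\lfloor m/2\rfloor}$ among diversity games and $2^m$ among exclusive games.*

For symmetric $C$, the diversity statement is Spink's theorem [9]. The chain method extends to arbitrary $C$, and we claim no new idea for this extension. The comparison with Theorem 1 shows that combining the two interaction types raises the exponential rate from $2$ to $3$.

## IV. Few-Population Analytical Results

**Theorem 2 (Finite bounds).** *For every $m\ge1$,*
$$\max\left\{2^m,\frac{3^{m-1}+3}{2}\right\}\le N_{\max}(m)\le\max\left\{2^m,\frac{3^m+2^{m-1}+1}{4}\right\}.$$
*In particular, $N_{\max}(m)=2^m$ for $m\le3$, and $N_{\max}(m)>2^m$ for $m\ge5$.*

The three-population counts $9\le N_{\mathrm s}\le27$, which were not observed in [4], thus have probability exactly zero. Table I lists the first values.

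**Table I. Maximum numbers of stable equilibria**

| $m$ | 2 | 3 | 4 | 5 | 6 | 7 |
|---|---|---|---|---|---|---|
| Diversity, exact | 2 | 3 | 6 | 10 | 20 | 35 |
| Exclusive, exact | 4 | 8 | 16 | 32 | 64 | 128 |
| Generic, lower bound | 4 | 8 | 16 | 42 | 123 | 366 |
| Generic, upper bound | 4 | 8 | 22 | 65 | 190 | 563 |
| Classical index bound | 5 | 14 | 41 | 122 | 365 | 1094 |

## V. Conclusion

With two or three populations, no game of the form (1) has more stable equilibria than uncoupled bistable populations do. This does not persist: for large $m$, the stable equilibria can occupy one sixth of all faces of the cube, and asymptotically no more.

We have not decided whether $N_{\max}(4)=16$, and our proof gives only a very slow rate of convergence in Theorem 1. It remains open whether the lower bound of Theorem 2 is exact for every $m$.

## Supplementary Material

### S1. Preliminary lemmas

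The first lemma is the classical index theorem [3], [10] in our setting.

**Lemma S1.** *In a regular game, the indices $\operatorname{sgn}\det(-C_K)$ of the uninvadable equilibria sum to $1$.*

*Proof.* Let $\Pi$ be the coordinatewise projection onto $[-1,1]^m$. The map $u\mapsto u-\Pi(u+f(u))$ is a bounded perturbation of the identity on $\mathbb R^m$, so it has degree $1$. By regularity, its zeros are exactly the uninvadable equilibria. Near a zero with support $K$, its components are $-f_i(u)$ for $i\in K$ and $u_i\mp1$ otherwise. Its Jacobian determinant there is $\det(-C_K)$. ∎

**Lemma S2.** *The support of every stable equilibrium lies in $\mathcal P$. Any family $\mathcal T$ of nonempty supports of stable equilibria can be covered by pairwise disjoint stars whose leaves all belong to $\mathcal T$.*

*Proof.* Let $K\neq\emptyset$ support a stable equilibrium. The real polynomial $\det(zI-DC_K)$ has all its roots in the open left half-plane, so its coefficients are positive. Its constant coefficient is a positive multiple of $\det(-C_K)$. Its linear coefficient is a positive combination of the numbers $\det(-C_{K-i})$, $i\in K$. Hence $K\in\mathcal P$, and $K-i\in\mathcal P$ for some $i$.

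Repeatedly choose an uncovered $K\in\mathcal T$ of largest size and a set $B=K-i\in\mathcal P$. Form the star with centre $B$ whose leaves are all the uncovered sets $B+j\in\mathcal T$. The set $B$ is not an earlier leaf, because earlier leaves have size at least $|K|$. It is not an earlier centre, because then $K$ would already be covered. The stars are therefore disjoint. ∎

Put
$$b(n)=2^{-n}\binom n{\lfloor n/2\rfloor}.$$
This sequence is nonincreasing and satisfies $b(n)\le n^{-1/2}$. Also $b(3)=3/8$ and $b(5)=5/16$.

The next lemma is in substance Spink's extension [9] of Kleitman's construction [15]. We include a proof because we need it for nonsymmetric matrices.

**Lemma S3.** *Let $J$ be a set of $n$ populations with $C_{jj}\le0$ for $j\in J$. Then $\{\pm1\}^J$ has a partition into $2^nb(n)$ classes with the following property. For any fixed real values of the other coordinates, at most one $\sigma$ in each class satisfies $\sigma_jf_j>0$ for all $j\in J$.*

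*Proof.* Take $J=[n]$. We build each class as the set of terminal nodes of a binary tree. Each inner node has a label in $J$, a plus branch and a minus branch. We maintain the following condition: if $\sigma$ lies below the plus branch and $\tau$ below the minus branch of a node labelled $i$, then
$$\sigma_i=1,\qquad\tau_i=-1,\qquad\sum_jC_{ij}(\sigma_j-\tau_j)\le0. \tag{5}$$
This excludes $f_i(\sigma)>0>f_i(\tau)$, so it implies the stated property.

For $n=0$ use a single terminal node. Now let $Q$ be a class for the first $n-1$ coordinates. Descend from its root, taking the plus branch at label $i$ if $C_{in}\le0$ and the minus branch otherwise. Let $\sigma^*$ be the terminal node reached. Replace $Q$ by the two classes
$$\{(\tau,-1):\tau\in Q\}\cup\{(\sigma^*,1)\},\qquad\{(\tau,1):\tau\in Q,\ \tau\ne\sigma^*\}.$$

For the first class, replace $\sigma^*$ by a node labelled $n$ with children $(\sigma^*,\pm1)$. Condition (5) holds there because $C_{nn}\le0$. At an ancestor labelled $i$, each sum involving $(\sigma^*,1)$ gains the term $-2|C_{in}|$. All other sums are unchanged.

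For the second class, delete $\sigma^*$ and suppress its parent, discarding the class if it is empty. No sum changes.

A class of size $k$ thus gives classes of sizes $k+1$ and $k-1$. This is the recursion of the symmetric chain decomposition of the Boolean lattice, so the number of classes is $\binom n{\lfloor n/2\rfloor}$. ∎

Finally, we use Erdős's lemma [14]. Suppose that at least $n$ of the real numbers $c_j$ satisfy $|c_j|\ge c>0$. Then, for uniformly random signs, $\sum_jc_j\sigma_j$ lies in a given open interval of length $2c$ with probability at most $b(n)$.

In any game, write $i\to j$ if $|C_{ij}|>|C_{ii}|$. We record two facts.

**(F1)** If $C_{ii}\ne0$ and $i$ has out-degree $n$, then at most a fraction $b(n)$ of the open edges in direction $i$ contain an equilibrium. Indeed, such an edge must satisfy
$$\Big|h_i+\sum_{j\ne i}C_{ij}\sigma_j\Big|<|C_{ii}|. \tag{6}$$

**(F2)** If $C_{ii},C_{jj}<0$ and $\det C_{\{i,j\}}<0$, then $i\to j$ or $j\to i$. This follows from $C_{ij}C_{ji}>C_{ii}C_{jj}>0$.

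### S2. Proof of Lemma 1

Choose $K\subseteq[n]$ and signs $u_i=\sigma_i$ for $i\in[n]\setminus K$. Starting from $y_n=0$, define backwards
$$y_{i-1}=-y_i/3,\quad u_i=-y_i\quad(i\in K),\qquad\qquad y_{i-1}=(y_i+2\sigma_i)/3\quad(i\notin K).$$
Set $u_m=y_0$. These values satisfy $y_i=3y_{i-1}-2u_i$, and $|y_i|<1$ for all $i$ by backward induction.

Since $f_i=y_i+u_i$ for $i\le n$, we have $f_i=0$ on $K$ and $\sigma_if_i>0$ on $[n]\setminus K$. Also $f_m=0$. We obtain an uninvadable equilibrium with support $K+m$, and its position does not depend on $\gamma$.

The matrix $C_K$ is triangular with diagonal entries $-1$. After eliminating $K$ and freezing the other coordinates in $[n]$, each $y_i$ is an affine function of $y_{i-1}$. The slope is $-3$ for $i\in K$ and $3$ otherwise. The Schur complement formula therefore gives
$$\det(-C_{K+m})=(-1)^{|K|+1}3^n\gamma. \tag{7}$$

At $\gamma=0$, the matrix $DC_{K+m}$ has the eigenvalues $-(1-u_i^2)$, $i\in K$, and a simple zero. For small $\gamma>0$, the first $|K|$ eigenvalues stay in the open left half-plane and the last one is real. By (7), it is negative exactly when $|K|$ is odd.

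There are $(3^n-1)/2$ choices of $(K,\sigma)$ with $|K|$ odd, and one small $\gamma$ serves for all of them. In addition, at the vertices $\pm(1,\dots,1)$ we have $f=\pm(2,\dots,2,\gamma)$, so both are stable. The total is $(3^n+3)/2$. ∎

### S3. Proof of Lemma 2

Eliminate $B$ and freeze all coordinates outside $B\cup T$. By (2), the result is a regular game on $T$ with negative diagonal, whose matrix we again call $C$. Let $\alpha_0$ be the fraction of its vertices that are uninvadable. Let $\alpha_i$ be the fraction of its open edges in direction $i$ that contain an uninvadable equilibrium. For nonempty $W\subseteq T$, put
$$A(W)=2\alpha_0+\sum_{i\in W}\alpha_i .$$
It suffices to prove $A(T)\le(|T|+2)/3$, since averaging over the frozen signs then gives (4).

*Step 1: at most five directions.* Let $E(k)$ be the largest number of uninvadable equilibria on the vertices and edges of a regular $k$-population game with negative diagonal. All these equilibria have index $+1$. Lemma S1 gives $E(1)=1$ and $E(2)\le2$, because only the interior of a square can have index $-1$. It also shows that a square with two such equilibria has negative determinant.

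Suppose that $v$ vertices and $e$ edges carry uninvadable equilibria. Summing over squares gives $3v+2e\le12$ when $k=3$, and $6v+3e\le48$ when $k=4$. Thus $E(3)\le6$ and $E(4)\le16$.

We exclude $v+e=16$ for $k=4$. In that case $v=0$ and every square has exactly two occupied edges. If $e_i$ counts the occupied edges in direction $i$, then $e_i+e_j=8$ for all $i\ne j$, so every $e_i=4$. By (F2), every pair is joined by an arrow.

If $i\to j$, then (6) allows at most one occupied $i$-edge in each of the four $\{i,j\}$-squares. Each of these squares therefore has exactly one occupied edge in each direction. This holds for every pair, so flipping any one of the three pure coordinates of an $i$-edge changes whether it is occupied.

The occupied $i$-edges thus form a parity class of $\{\pm1\}^3$. For any two of these three coordinates $j,l$, such a class contains pairs of points that differ only along each of the two diagonals of the $(j,l)$-square. Then (6) gives $|C_{ij}\pm C_{il}|<|C_{ii}|$ for both signs, so $|C_{ij}|<|C_{ii}|$. There are then no arrows, a contradiction. Hence $E(4)\le15$.

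A five-dimensional cube has ten facets, and each vertex or edge lies in at least four of them. Hence $E(5)\le\lfloor150/4\rfloor=37$.

Averaging over the faces with free coordinates $W$ gives $A(W)\le E(|W|)/2^{|W|-1}$. For $|W|=1,\dots,5$, respectively,
$$A(W)\le1,\quad1,\quad\tfrac32,\quad\tfrac{15}8,\quad\tfrac{37}{16}. \tag{8}$$
Each value is at most $(|W|+2)/3$.

*Step 2: any number of directions.* Let $W=\{i:\alpha_i>1/3\}$, or let $W$ be any singleton if this set is empty. Put $w=|W|$. Each remaining direction contributes at most $1/3$, so we need only prove $A(W)\le(w+2)/3$. By (8) we may assume $w\ge6$.

For distinct $i,j\in W$ we have $A(\{i,j\})>1/2$. Some $\{i,j\}$-square therefore carries two uninvadable boundary equilibria, and (F2) gives an arrow between $i$ and $j$.

By (F1), every member of $W$ has out-degree at most $4$. If $r$ members have $\alpha_i>3/8$, these have out-degree at most $2$. Thus
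$$\binom w2\le4w-2r .$$
It follows that $w\le9$, that $r\le4$ when $w\in\{6,7\}$, and that $r\le2$ when $w\in\{8,9\}$. Apply (8) to the four or two largest $\alpha_i$, respectively:
$$A(W)\le\tfrac{15}8+\tfrac38(w-4)\le\tfrac{w+2}3\qquad(w=6,7),$$
$$A(W)\le1+\tfrac38(w-2)\le\tfrac{w+2}3\qquad(w=8,9).$$
This completes the proof. ∎

### S4. Proof of Theorem 1

By Lemma 1, only the upper bound remains. Fix a regular game and $\varepsilon\in(0,1)$. All constants below depend only on $\varepsilon$.

Give each support the probability $\mu(K)=2^{m-|K|}/3^m$, so that $N_{\mathrm s}/3^m=\mathbb E_\mu a$. Call $K$ *heavy* if $a(K)\ge\varepsilon$. Heavy sets lie in $\mathcal P$. Put
$$d=\lceil\varepsilon^{-2}\rceil,\qquad t=3d+1 .$$

*Step 1: bounds on neighbours.* We show the following.

- (a) If $K$ is heavy, at most $d$ indices $j\notin K$ have $K+j\in\mathcal P$.
- (b) If $B\in\mathcal P$, at most $t$ indices $i\notin B$ have $B+i$ heavy.

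For (a), suppose there are $n\geq1$ such indices, and eliminate $K$. By (2) their diagonal entries are negative. Lemma S3 gives $\varepsilon\le a(K)\le b(n)\le n^{-1/2}$, so $n\le d$.

For (b), suppose there are $n$ such indices, and eliminate $B$. By (F2), any two of them either satisfy $B+i+j\in\mathcal P$ or are joined by an arrow. Each has at most $d$ partners of the first kind by (a), and out-degree at most $d$ by (F1). Thus $\binom n2\le nd/2+nd$, which gives $n\le t$.

*Step 2: redistribution within stars.* Use Lemma S2 to cover the nonempty heavy sets by disjoint stars with heavy leaves. By (b), each star has at most $t$ directions.

Define $\rho=1/3$ on leaves and $\rho=0$ outside the stars. At a centre $B$ with directions $T$, define
$$\rho(B)=\max\Big\{0,\ a(B)+\frac12\sum_{i\in T}\Big(a(B+i)-\frac13\Big)\Big\}. \tag{9}$$
Lemma 2 gives $0\le\rho\le1/3$. Since $\mu(B)=2\mu(B+i)$, the sum of $\mu\rho$ over each star is at least the sum of $\mu a$. Hence
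$$\mathbb E_\mu a\le\mathbb E_\mu\rho+\varepsilon+(2/3)^m. \tag{10}$$

*Step 3: adjacent supports.* Call $j\notin B$ *bad for $B$* if
$$\rho(B)+\rho(B+j)>\tfrac13+3\varepsilon .$$
We claim that every $B$ has at most $c(\varepsilon)$ bad indices.

If $j$ is bad, both values of $\rho$ are positive. Both sets then belong to stars, and so to $\mathcal P$. If $B$ is heavy, the claim follows from (a). We may therefore assume that $B$ is a centre that is not heavy. Let $T$ be its set of directions.

Discard the at most $t$ indices $j$ for which $B+j$ is heavy; these include all of $T$. Also discard the at most $td$ indices $j$ with $B+i+j\in\mathcal P$ for some $i\in T$. Let $J$ be the set of remaining bad indices.

For $j\in J$, the set $B+j$ is a centre that is not heavy. Its set of directions $T_j$ is disjoint from $T$. Since $a(B),a(B+j)<\varepsilon$, formula (9) gives
$$\sum_{i\in T}a(B+i)+\sum_{i\in T_j}a(B+j+i)>\frac{|T|+|T_j|+2}{3}+2\varepsilon. \tag{11}$$
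We show that this is impossible for all $j\in J$ when $J$ is large.

Put $L=\lceil(t/\varepsilon)^2\rceil$ and $q=t+L(1+t)$, and suppose that $|J|>q$. Choose $J_0\subseteq J$ of size $L$, and set
$$U=T\cup J_0\cup\bigcup_{j\in J_0}T_j,\qquad J_1=J\setminus U .$$
Then $|U|\le q$ and $|J_1|\ge|J|-q$.

Eliminate $B$, and let $\tilde f$ be the reduced payoff differences. For each sign vector $\sigma$ on $[m]\setminus(B\cup U)$, define the open convex set
$$R(\sigma)=\{y\in\mathbb R^U:\ \sigma_j\tilde f_j(y,\sigma)>0\text{ for all }j\in J_1\}.$$
Let $\mathcal F(\sigma)$ be the family of open faces of $[-1,1]^U$ that meet $R(\sigma)$. A stable equilibrium whose support lies between $B$ and $B\cup U$ has coordinates $(y,\sigma)$ outside $B$ with $y\in R(\sigma)$. The face containing $y$ then belongs to $\mathcal F(\sigma)$.

By (2), the reduced diagonal entries on $J_1$ are negative. Apply Lemma S3 to $J_1$, separately for each choice of the other signs. This partitions the vectors $\sigma$ into classes within which the sets $R(\sigma)$ are pairwise disjoint.

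Call $\sigma$ *exceptional* if no other member of its class has the same family $\mathcal F$. Each class has at most $2^{3^q}$ exceptional members. The exceptional fraction is therefore at most
$$\eta=2^{3^q}|J_1|^{-1/2}.$$

Suppose that $\sigma$ is not exceptional and that $\mathcal F(\sigma)\ne\emptyset$. Choose $\sigma'\neq\sigma$ in its class with the same family. Disjoint nonempty open convex sets can be separated, so there is an affine function $\ell$ that is positive on $R(\sigma)$ and negative on $R(\sigma')$. It takes both signs on each face in $\mathcal F(\sigma)$, and hence on the vertices of that face. After adding a small constant, we may also assume that $\ell$ vanishes at no vertex.

Let $p_i(\sigma)$ be the fraction of edges in direction $i$ on which $\ell$ changes sign. For all other $\sigma$, set $p_i(\sigma)=0$. Let $p_i$ be the average over $\sigma$.

The function $\operatorname{sgn}\ell$ is monotone in each variable. Hence $p_i(\sigma)=|\mathbb E[y_i\operatorname{sgn}\ell(y)]|$, where $y$ is uniform on $\{\pm1\}^U$. For nonempty $W\subseteq U$, this gives the standard edge-cut bound (compare [16])
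$$\sum_{i\in W}p_i\le\mathbb E\Big|\sum_{i\in W}y_i\Big|\le\min\Big\{\sqrt{|W|},\ \frac{|W|+2}{3}\Big\}. \tag{12}$$
The square-root bound is Cauchy–Schwarz. For the other bound, the expectation equals $1,1,3/2$ when $|W|=1,2,3$, and $\sqrt w\le(w+2)/3$ when $w\ge4$.

A square on whose vertices $\ell$ takes both signs has at least two sign-changing edges. The fraction of such $\{i,j\}$-squares is therefore at most $p_i(\sigma)+p_j(\sigma)$. Consequently, for distinct $i,j\in U$,
$$a(B+i)\le p_i+\eta,\qquad a(B+j+i)\le p_i+p_j+\eta .$$

By (12), some $j\in J_0$ has $p_j\le L^{-1/2}\le\varepsilon/t$. For this $j$, apply (12) to the disjoint union $T\cup T_j$. The left side of (11) is then at most
$$\frac{|T|+|T_j|+2}{3}+\varepsilon+2t\eta .$$
Thus (11) forces $\eta>\varepsilon/(2t)$. This bounds $|J_1|$, and hence $|J|$, in terms of $\varepsilon$ alone. The claim follows.

*Step 4: averaging.* Draw $K$ from $\mu$, and form $K'$ by adding a uniformly random index outside $K$. If $K=[m]$, put $K'=K$. Given its size, each of $K$ and $K'$ is uniformly distributed. Since $|K|$ is binomial with parameters $m$ and $1/3$, their laws differ by $O(m^{-1/2})$ in total variation.

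By Step 3, the added index is bad with probability $o(1)$, uniformly over regular games. Therefore
$$2\,\mathbb E_\mu\rho=\mathbb E[\rho(K)+\rho(K')]+o(1)\le\tfrac13+3\varepsilon+o(1).$$
With (10), this gives
$$\limsup_{m\to\infty}\frac{N_{\max}(m)}{3^m}\le\frac16+\frac52\varepsilon .$$
Letting $\varepsilon\to0$ proves the theorem. ∎

### S5. Proofs of Lemma 3 and Theorem 2

*Proof of Lemma 3.* In a diversity game $\operatorname{tr}(DC_K)=0$, so only vertices can be stable. Lemma S3 with $J=[m]$ gives the upper bound. To attain it, take $f_i=\theta-\sum_{j\ne i}u_j$, where $\theta\in\{0,1\}$ has the parity of $m$. Each of the $\binom m{\lfloor m/2\rfloor}$ vertices with $\sum_ju_j=\theta$ has $f_i=u_i$ and is stable.

An exclusive game is a product of scalar equations, each with at most two stable equilibria. The choice $f_i=u_i$ gives $2^m$. ∎

*Proof of Theorem 2.* The lower bound follows from Lemma 1 and the game $f_i=u_i$.

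For the upper bound, take a regular game. If no diagonal entry is negative, then $\operatorname{tr}(DC_K)\ge0$ for every $K$. Only vertices can be stable, so $N_{\mathrm s}\le2^m$.

Otherwise some $C_{ii}<0$. Two vertices that differ only in coordinate $i$ cannot both be uninvadable, so at most $2^{m-1}$ vertices are stable. Let $P$ be the number of faces with support in $\mathcal P$. Cover all nonempty supports of stable equilibria by disjoint stars, using Lemma S2.

If the empty support is covered, Lemma 2 gives $3N_{\mathrm s}\le P$. If it is not, the lemma gives $3N_{\mathrm s}\le(P-2^m)+3\cdot2^{m-1}$. In both cases,
$$3N_{\mathrm s}\le P+2^{m-1}.$$

Every stable equilibrium has index $+1$. By Lemma S1, at least $N_{\mathrm s}-1$ uninvadable equilibria have index $-1$, so
$$N_{\mathrm s}-1\le3^m-P .$$
Adding the two inequalities gives $4N_{\mathrm s}\le3^m+2^{m-1}+1$.

Finally, $(3^m+2^{m-1}+1)/4\le2^m$ for $m\le3$, and $(3^{m-1}+3)/2>2^m$ for $m\ge5$. ∎
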